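\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\An}{\hat{A}_n}
\newcommand{\Apr}{\hat{A}^{\mathrm{pr}}_n}
\newcommand{\Aprm}{\hat{A}^{\mathrm{pr}}_{n,m}}
\newcommand{\At}{\tilde{A}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bo}{\bm{\omega}}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
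\title{Projection estimators of extreme-value copulas lose the parametric rate from dimension three on}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonparametric estimator of the Pickands dependence function can be turned into a genuine dependence function by least-squares projection. The resulting estimator is root-$n$ consistent in $L^2$, and its behaviour in the uniform norm has been an open problem. It is shown that in every dimension $p\ge3$, the worst-case risk of the projected Pickands and CFG estimators is of exact order $n^{-1/(p+1)}$, both in the uniform norm and at any given interior point of the simplex. The same holds for every correction that comes within a constant factor of the least-squares fit. There is also a fixed, infinitely differentiable dependence function for which the standardized projection estimator is not tight in any $L^q$ with $q>2$. A different correction is constructed that yields a genuine extreme-value copula, retains the root-$n$ rate and has a weak limit in the uniform topology.
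\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}

The dependence between the components of a max-stable random vector is described by an extreme-value copula. In order to serve as a probability model, an estimate of such a copula has to be an extreme-value copula too. This paper determines what it costs to enforce that requirement by least squares.

Let $\Delta=\{\bw\in[0,1]^p: w_1+\dots+w_p=1\}$, with vertices $\bm e_1,\dots,\bm e_p$. A \emph{spectral measure} is a finite Borel measure $H$ on $\Delta$ such that $\int v_k\,H(\diff\bv)=1$ for all $k$. Its \emph{tail dependence function} and its \emph{extreme-value copula} are
\begin{equation}
\label{e:ell}
 \ell(\bx)=\int_\Delta\max_k(v_kx_k)\,H(\diff\bv),\qquad C(\bm u)=\exp\{-\ell(-\log\bm u)\}.
\end{equation}
The restriction $A$ of $\ell$ to $\Delta$ is the \emph{Pickands dependence function}, and $pA(1/p,\dots,1/p)$ is the \emph{extremal coefficient}. The set $\Ac$ of Pickands dependence functions is convex, uniformly Lipschitz and compact in the uniform topology. We observe $n$ independent random vectors with copula $C$ and unknown continuous margins.

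The standard estimators of $A$ go back to \citet{Pickands81} and \citet{CFG97}, the latter being known as the CFG estimator. Functional central limit theorems for their rank-based versions were obtained by \citet{GS09} for $p=2$ and by \citet{GdS12} for general $p$. The two properties of these estimators that we need are established in Section~\ref{s:init}.

Neither estimator belongs to $\Ac$ in general, and if $p\ge3$ this cannot be repaired by truncation and convexification. Extending \citet{FGS08}, \citet{GdS12} therefore projected the initial estimator onto $\Ac$ in $L^2(\Delta)$. They found the limit distribution in $L^2$ and posed the corresponding problem for the uniform topology. The limit theorem of \citet{MPNMS17}, who project onto a larger class of convex functions, is confined to $L^2$ as well. The gap matters because extremal coefficients and joint probabilities are determined by values of $A$ at single points.

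Experience with other constraints suggests that the gap is technical. Monotone rearrangement contracts all $L^q$-norms \citep{CFG09}, isotonic corrections preserve uniform rates in any dimension \citep{WLC20}, and least-squares convex splines on an interval are Lipschitz in the uniform norm \citep{WS13,LS15}. In Section~\ref{s:proj} we show that extreme-value copulas behave differently. For $p\ge3$, the projection lowers the worst-case rate from $n^{-1/2}$ to exactly $n^{-1/(p+1)}$, already for the extremal coefficient, and a uniform limit distribution need not exist even if $A$ is smooth. In passing, we answer a second question in \citet{GdS12}, on approximation by spectral measures on a grid.

Least squares is known to be suboptimal in multivariate convex regression \citep{KGGS24}. That result concerns $L^2$-loss, for which the estimators considered here attain the parametric rate. Closer in spirit is the example of \citet{Oswald08} of bivariate spline projectors with unbounded uniform norms. Our construction was suggested by the fact that three-way tables with given line sums can encode arbitrary rational linear systems \citep{DO06}.

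Section~\ref{s:repair} presents another way of enforcing the constraint, for which a uniform limit theorem does hold. The proofs are collected in the Appendix.

The following notation is used. The simplex carries $(p-1)$-dimensional Lebesgue measure in the coordinates $w_1,\dots,w_{p-1}$, with norms $\norm{\cdot}_q$ and inner product $\inpr{\cdot}{\cdot}$. The space $\mathcal C(\Delta)$ of continuous functions has the uniform norm, and `$\rightsquigarrow$' denotes weak convergence. Logarithms and exponentials of vectors are taken componentwise. We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The dimension $p$ is fixed.

\section{Initial estimators}
\label{s:init}

Let $\hat{\bm U}_i$ be the vector of ranks of the $i$th observation, divided by $n+1$, and put $\xi(\bm u,\bw)=\min_k\{(-\log u_k)/w_k\}$. Both estimators have the form
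\[
 \An(\bw)=g\Bigl(\frac1n\sum_{i=1}^n h\bigl(\xi(\hat{\bm U}_i,\bw)\bigr)\Bigr).
\]
For the Pickands estimator, $g(x)=1/x$ and $h(x)=x$. For the CFG estimator, $g(x)=e^x$ and $h(x)=-\log x-\gamma_{\mathrm E}$, with $\gamma_{\mathrm E}$ Euler's constant. From now on, $\An$ is either one. If $\ell$ is twice continuously differentiable on $[0,\infty)^p\setminus\{\bm0\}$, or under weaker conditions, $n^{1/2}(\An-A)$ converges weakly in $\mathcal C(\Delta)$ to a centred Gaussian process that vanishes at the vertices \citep[Proposition~1 and Theorem~1]{GdS12}.

For an arbitrary copula $C$, put $L_C(\bw)=\int h(\xi(\bm u,\bw))\,\diff C(\bm u)$ and $A_C=g(L_C)$. If $C$ is an extreme-value copula, then $A_C$ is its Pickands dependence function. For $0<\kappa<1$, let $\Ac(\kappa)$ be the set of $A\in\Ac$ whose spectral measure has mass at least $\kappa$ at every vertex.

\begin{proposition}
\label{p:init}
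(i) There is a constant $K_0$ such that $\E_C\norm{\An-A_C}_\infty\le K_0n^{-1/2}$ for every copula $C$ and every $n$.

(ii) Let $\gamma>0$, let $K\ge4K_0/\gamma$ and put $\eps=Kn^{-1/2}$. For every $\kappa\in(0,1)$ and every compact set $\Psi\subset L^2(\Delta)$,
\[
 \liminf_{n\to\infty}\ \inf_{A\in\Ac(\kappa),\,\psi\in\Psi}\Pr_A\bigl(\norm{\An-A+\eps\psi}_2\le\gamma\eps\bigr)>0.
\]
\end{proposition}

So the initial error is uniformly of order $n^{-1/2}$, and it has a fixed chance of pointing in any prescribed direction. Nothing else about $\An$ enters the proofs of Theorems~\ref{t:rate} and~\ref{t:fixed}. These results therefore extend to the usual endpoint-corrected versions, which differ from $\An$ by at most a deterministic $o(n^{-1/2})$.

\section{Projection estimator}
\label{s:proj}

Let $\Pi$ be the metric projection of $L^2(\Delta)$ onto $\Ac$, and put $\Apr=\Pi(\An)$. In computations, $\Ac$ is replaced by the subclass $\Ac_m$ generated by the spectral measures on the grid $\Delta\cap m^{-1}\mathbb Z^p$, which gives an estimator $\Aprm$. The approximation error
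\[
 \beta_m=\sup_{A\in\Ac}\,\inf_{B\in\Ac_m}\norm{A-B}_2
\]
was shown to be $O(m^{-1})$ by \citet{GdS12}. They asked whether the bivariate rate of \citet{FGS08} holds in general. It does.

\begin{lemma}
\label{l:grid}
In every dimension, $\beta_m=O(m^{-3/2})$.
\end{lemma}

We call an estimator $\At$ with values in $\Ac$ an \emph{$L^2$-stable correction} of $\An$ if, for some constant $M$, all $n$ and all samples,
\begin{equation}
\label{e:stable}
 \norm{\At-B}_2\le M\bigl(\norm{\An-B}_2+n^{-1/2}\bigr),\qquad B\in\Ac.
\end{equation}
Since $\Pi$ is a contraction, $\Apr$ is such a correction. So is $\Aprm$ if $m\ge n^{1/3}$, because $\norm{\Aprm-B}_2\le\norm{\An-B}_2+2\beta_m$. More generally, \eqref{e:stable} holds whenever $\norm{\At-\An}_2\lesssim\norm{\Apr-\An}_2+n^{-1/2}$. This covers approximate minimizers, sufficiently rich sieves, and least squares with weights bounded away from zero and infinity.

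\begin{theorem}
\label{t:rate}
Let $p\ge3$ and let $\At$ be an $L^2$-stable correction of $\An$. For every interior point $\bw$ of $\Delta$ and every nonempty, relatively open subset $\mathcal O$ of $\Ac$, as $n\to\infty$,
\begin{align}
 \sup_{A\in\mathcal O}\E_A|\At(\bw)-A(\bw)|&\asymp n^{-1/(p+1)},\label{e:point}\\
 \sup_{A\in\mathcal O}\E_A\norm{\At-A}_q&\asymp n^{-\{1+(p-1)/q\}/(p+1)},\qquad 2\le q\le\infty.\label{e:Lq}
\end{align}
Moreover, there are $c>0$ and $A_n\in\mathcal O$ such that, for all large $n$,
\begin{equation}
\label{e:prob}
 \Pr_{A_n}\bigl(|\At(\bw)-A_n(\bw)|\ge cn^{-1/(p+1)}\bigr)\ge c.
\end{equation}
\end{theorem}

The upper bounds merely interpolate between the $L^2$-rate and the Lipschitz property. The content of the theorem is that they are attained. Thus no correction of $\An$ can satisfy \eqref{e:stable} and also estimate the extremal coefficient at rate $n^{-1/2}$ uniformly on an open part of the model.

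The slow rate is typical in the sense of Baire. If $\At$ is a function of the ranks, its risk is continuous in $A$, since the probabilities of the rank patterns are. Let $a_n\to\infty$. By \eqref{e:point}, the open sets
\[
 \bigcup_{n\ge k}\bigl\{A\in\Ac: a_nn^{1/(p+1)}\E_A|\At(\bw)-A(\bw)|>k\bigr\},\qquad k\ge1,
\]
are dense. Hence for all $A$ in a dense $G_\delta$ subset of $\Ac$, the risk fails to be $O(n^{-1/(p+1)}/a_n)$.

The problem of the asymptotic distribution concerns a fixed $A$ and is settled by the next result.

\begin{theorem}
\label{t:fixed}
Let $p\ge3$.

(i) There are $A\in\Ac$, with $\ell$ infinitely differentiable on $[0,\infty)^p\setminus\{\bm0\}$, and $c>0$ such that for all $q\in(2,\infty]$ and all $x>0$,
\[
 \liminf_{n\to\infty}\Pr_A\bigl(n^{1/2}\norm{\Apr-A}_q>x\bigr)\ge c.
\]
The same is true for $\Aprm$ if $m/n^{1/3}\to\infty$.

(ii) There are $A\in\Ac$ and $c>0$ such that, for all large $n$,
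\[
 \Pr_A\bigl(\norm{\Apr-A}_\infty\ge cn^{-1/p}(\log n)^{-6}\bigr)\ge c.
\]
\end{theorem}

The function in (i) meets all assumptions of \citet{GdS12}. The process $n^{1/2}(\An-A)$ then converges weakly in $\mathcal C(\Delta)$, and $n^{1/2}(\Apr-A)$ converges weakly in $L^2(\Delta)$. The exponent $2$ in the latter statement cannot be increased at all.

For $p=2$ there is no loss of rate, by a known argument \citep{WS13,LS15}. The projection onto $\Ac_m$ is piecewise affine, and its linear parts are orthogonal projections onto spans of hat functions. These have uniform norm at most $3$ by diagonal dominance of the Gram matrix. Letting $m\to\infty$ gives $\norm{\Apr-A}_\infty\le3\norm{\An-A}_\infty$.

The idea behind both theorems is as follows. If $p\ge3$, a spectral atom can be exchanged for an atom of twice its mass nearby, at the cost of a localized change in $A$ and of adjusting the masses on an auxiliary set $Z$. A chain of such exchanges at shrinking scales links a global change of $A$ of size $n^{-1/2}$ to a spike of height and width $n^{-1/(p+1)}$. A nonnegative test function vanishing on $Z$ shows that the global change cannot be made without the spike. When the sampling error imitates the global change, least squares follows it and produces the spike.

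The constants in this construction are small, and no claim is made about the sample sizes at which the effect becomes visible. We also do not decide whether $\Apr$ has a uniform limit in specific models such as the logistic one.

\section{A correction with a uniform limit}
\label{s:repair}

Write $d(f,\Kc)=\inf_{B\in\Kc}\norm{f-B}_\infty$. A minimizer of $\norm{\An-B}_\infty$ over $B\in\Ac$ inherits the uniform rate of $\An$, but it need not be unique, which obstructs a limit theory. We approach $\Ac$ in stages instead, as in the proof of the selection theorem of \citet{Michael56}.

Fix a Hilbert space $\HH$ that is continuously and densely embedded in $\mathcal C(\Delta)$, for instance the Sobolev space of order $p$. Given a nonempty closed convex set $\Kc\subset\mathcal C(\Delta)$ and $f\in\mathcal C(\Delta)$, put $\mathsf S_\Kc f=f+\phi$, where $\phi$ solves the convex program
\begin{equation}
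\label{e:step}
 \min_{\phi\in\HH}\norm{\phi}_\HH\quad\text{subject to}\quad\norm{\phi}_\infty\le d(f,\Kc),\quad d(f+\phi,\Kc)\le\tfrac12d(f,\Kc).
\end{equation}
Let $\mathsf R_\Kc f$ be the limit of the iterates $\mathsf S_\Kc^kf$, and define $\check A_n=\mathsf R_\Ac\An$. Let $\mathcal T_A$ be the closure in $\mathcal C(\Delta)$ of $\{t(B-A):t\ge0,\ B\in\Ac\}$.

\begin{theorem}
\label{t:repair}
Let $p\ge2$. The maps $\mathsf R_\Kc$ are well defined and continuous.

(i) We have $\check A_n\in\Ac$ and $\norm{\check A_n-B}_\infty\le3\norm{\An-B}_\infty$ for all $B\in\Ac$. In particular, $\sup_{A\in\Ac}\E_A\norm{\check A_n-A}_\infty\le3K_0n^{-1/2}$.

(ii) If $n^{1/2}(\An-A)\rightsquigarrow\zeta$ in $\mathcal C(\Delta)$, then $n^{1/2}(\check A_n-A)\rightsquigarrow\mathsf R_{\mathcal T_A}\zeta$ in $\mathcal C(\Delta)$.

(iii) If in addition $H$ has support $\Delta$ and $\zeta$ vanishes at the vertices, then $\norm{\check A_n-\An}_\infty=o_{\mathrm P}(n^{-1/2})$.
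\end{theorem}

In case (iii), asymptotic confidence bands for $\An$ remain valid when centred at the genuine dependence function $\check A_n$. By Theorem~\ref{t:rate}, the estimator $\check A_n$ cannot satisfy the samplewise inequality \eqref{e:stable} if $p\ge3$, although its $L^2$-risk is still $O(n^{-1/2})$.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{p:init}}

(i) Let $\bm U_1,\dots,\bm U_n$ be the underlying sample from $C$ and put $G(u)=-\log(-\log u)$. Then $-\log\xi(\bm u,\bw)=\max_k\{\log w_k+G(u_k)\}$, and
\begin{equation}
\label{e:env}
 |\log\xi(\bm u,\bw)|\le\log p+\sum_k|G(u_k)|,\qquad \xi(\bm u,\bw)\le p\sum_k|\log u_k|.
\end{equation}
The functions $h(\xi(\cdot,\bw))$ form a VC-subgraph class, being monotone transforms of minima of $p$ linear functions of $\log\bm u$. By \eqref{e:env} and \citet[Theorem~2.14.1]{VW96}, the expected uniform distance between $n^{-1}\sum_ih(\xi(\bm U_i,\cdot))$ and $L_C$ is $O(n^{-1/2})$, uniformly in $C$.

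Write $\xi_i=\xi(\bm U_i,\bw)$ and $\hat\xi_i=\xi(\hat{\bm U}_i,\bw)$. We have
\[
 |h(\hat\xi_i)-h(\xi_i)|\le(1+\xi_i+\hat\xi_i)\sum_k|G(\hat U_{ik})-G(U_{ik})|.
\]
By \eqref{e:env}, the supremum over $\bw$ of the first factor has a bounded third moment. The function $G$ is $1$-Lipschitz in $\log\{u/(1-u)\}$. The logit of the $i$th uniform order statistic is distributed as $\log S_i-\log S'_{n+1-i}$, for gamma variables with the indicated shapes, and $\E\log^2(S_i/i)\lesssim1/i$. Therefore
\[
 \E|G(\hat U_{1k})-G(U_{1k})|^{3/2}\lesssim\frac1n\sum_{i=1}^ni^{-3/4}\lesssim n^{-3/4}.
\]
By H\"older's inequality, the passage to ranks costs $O(n^{-1/2})$. Finally, \eqref{e:env} and Jensen's inequality show that $L_C$ and $n^{-1}\sum_ih(\hat\xi_i)$ stay in a fixed compact interval on which $g$ is smooth. This proves (i).

(ii) Let $C$ be the copula of $A\in\Ac(\kappa)$. On the unit Fr\'echet scale, $C$ is the law of $\max\{\kappa\bm X',(1-\kappa)\bm X''\}$, where $\bm X'$ and $\bm X''$ are independent with unit Fr\'echet margins and $\bm X'$ has independent components. Conditioning on $\bm X''$ being small shows that, on each compact subset of $(0,1)^p$, the measure $C$ dominates a positive multiple of Lebesgue measure that does not depend on $A$.

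The functions $\psi/g'(L_C)$ form a compact subset of $L^2(\Delta)$. So there is a finite set of smooth functions with compact support in the interior of $\Delta$ containing, for each $(A,\psi)$, a function $\varphi$ with $\norm{g'(L_C)\varphi-\psi}_2\le\gamma/4$. Take a smooth $\chi$ with compact support in $(0,\infty)$ and $\int\chi h'=1$, and define $D(e^{-s\bw})=\chi(s)\varphi(\bw)$. Then $D$ is smooth with compact support in $(0,1)^p$.

For large $n$, the function $C'=C-\eps D$ is thus a copula with density $1+O(\eps)$ with respect to $C$, uniformly in $(A,\psi)$. Moreover,
\[
 L_{C'}(\bw)-L_C(\bw)=\int_0^\infty(C'-C)(e^{-s\bw})\,h'(s)\,\diff s=-\eps\varphi(\bw),
\]
so that $\norm{A_{C'}-A+\eps\psi}_2\le\gamma\eps/2$ for large $n$. By (i) and Markov's inequality, the event in (ii) has probability at least $1/2$ under $C'$. The likelihood ratio of the sample has second moment $\{1+O(\eps^2)\}^n=O(1)$ under $C$. The Cauchy--Schwarz inequality completes the proof.

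\subsection{Proof of Lemma~\ref{l:grid}}

For $\bv\in\Delta$ and $U$ uniform on $(0,1)$, define a random grid point $\bm V$ by
\[
 mV_k=\lfloor m(v_1+\dots+v_k)+U\rfloor-\lfloor m(v_1+\dots+v_{k-1})+U\rfloor.
\]
Then $\E\bm V=\bv$ and $|V_k-v_k|\le1/m$. Mixing the law of $\bm V$ over $H(\diff\bv)$ gives a spectral measure on the grid. By Minkowski's inequality and homogeneity, it suffices to show that $f(\bx)=\E\max_k(x_kV_k)-\max_k(x_kv_k)$ has norm $O(m^{-3/2})$ in $L^2([0,1]^p)$, uniformly in $\bv$.

We have $|f|\le1/m$, and $f(\bx)=0$ unless there are $i\ne j$ such that $x_iv_i$ and $x_jv_j$ are both within $2/m$ of the maximum. Fix $i,j$ and choose $k$ with $v_k\ge1/p$. If $k\in\{i,j\}$, then given the other coordinates, $x_k$ is confined to an interval of length $4p/m$. Otherwise $x_k\le p(v_i+2/m)$, and given $x_j$, the coordinate $x_i$ is confined to an interval of length $\min\{1,4/(mv_i)\}$. In both cases such $\bx$ occupy a volume of at most $6p/m$, and the bound follows.

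\subsection{Proof of Theorem~\ref{t:rate}}

The proof relies on two lemmas, stated in logarithmic coordinates. For a vector $\by$ of any length, let $\bar y$ be the mean of its coordinates and put $|\by|=\max_ky_k-\min_ky_k$. This is a norm on the quotient $\GG=\RR^p/\RR(1,\dots,1)$. Put $\bv(\by)=\exp(\by+\bm u)$, where the shift $\bm u\in\RR^p$ ranges over a bounded set. All constants are uniform in $\bm u$.

For a signed measure $\mu$ on $\RR^p$ with bounded support and total variation $\norm\mu$, put
\[
 T\mu(\bw)=\int\Bigl\{\max_kw_kv_k(\by)-\sum_kw_kv_k(\by)\Bigr\}\,\mu(\diff\by).
\]
If $A$ has spectral measure $H$, then $A+T\mu$ is the transform \eqref{e:ell} of the signed measure $H'$ defined, for continuous $f$ homogeneous of order one, by
\begin{equation}
\label{e:Hprime}
 \int f\,\diff H'=\int f\,\diff H+\int\Bigl\{f(\bv(\by))-\sum_kv_k(\by)f(\bm e_k)\Bigr\}\,\mu(\diff\by).
\end{equation}
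The measure $H'$ satisfies the moment constraints. Hence $A+T\mu\in\Ac$ if $\mu\ge0$ and $\int v_k(\by)\,\mu(\diff\by)\le H(\{\bm e_k\})$ for all $k$.

Say that $\mu$ is \emph{balanced in direction $k$} if it annihilates all functions that do not depend on $y_k$. The \emph{lift} of a compactly supported function $\Lambda$ on $\GG$ is the function $\lambda$ on $[0,\infty)^p$ given by $\lambda(\bv(\by))=e^{\bar y}\Lambda(\by)$ and by zero on the boundary. It is homogeneous of order one. Finally, put $\mathcal D=\prod_{k=1}^p(\partial/\partial y_k+1/p)$.

\begin{lemma}
\label{l:T}
(a) Let $t\le1$. If $\mu$ is supported in $[-2t,2t]^p$ and balanced in $d\ge2$ directions, then $\norm{T\mu}_q\lesssim\norm\mu\,t^{1+(d-1)/q}$ for $1\le q\le2$.

(b) If $\Lambda$ is smooth and supported in a given compact subset of $\GG$, then its lift has a representation
\begin{equation}
\label{e:rep}
 \lambda(\bv)=\int_\Delta\max_k(v_kw_k)\,r(\bw)\,\diff\bw
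\end{equation}
with $\norm r_2\lesssim\norm{\mathcal D\Lambda}_{L^2(\GG)}$.
\end{lemma}

\begin{proof}
(a) The measure $\mu$ annihilates the constants and the sum in the definition of $T$, so $|T\mu|\lesssim t\norm\mu$. If $w_ke^{u_k}<e^{-4t}\max_lw_le^{u_l}$ for a balanced direction $k$, the $k$th term can be dropped from the maximum and $T\mu(\bw)=0$. The remaining $\bw$ have measure $O(t^{d-1})$.

(b) Let $\varrho=\partial^p\lambda/\partial v_1\cdots\partial v_p$. It is homogeneous of order $1-p$, and $v_1\cdots v_p\,\varrho(\bv)=e^{\bar y}\mathcal D\Lambda(\by)$ at $\bv=\bv(\by)$. On its support all coordinates are comparable, so $\varrho$ is integrable over each set $\{\bx:x_k<v_k\}$. Its integral over $\{\bx<\bv\}$ is $\lambda(\bv)$, and its integral along every line parallel to an axis is zero. By inclusion--exclusion and polar coordinates,
\[
 (-1)^{p-1}\lambda(\bv)=\int_{\bigcup_k\{x_k<v_k\}}\varrho(\bx)\,\diff\bx=\int_\Delta\varrho(\bx)\max_k(v_k/x_k)\,\diff\bx.
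\]
Now substitute $w_k=x_k^{-1}/\sum_lx_l^{-1}$, a diffeomorphism of the open simplex. \qed
\end{proof}

If \eqref{e:rep} holds, then $\int\lambda\,\diff H=\inpr rA$ for every $A\in\Ac$ with spectral measure $H$. The next lemma contains the main construction.

\begin{lemma}
\label{l:chain}
Let $p\ge3$. There is $\eta=\eta(p)\in(0,1)$ with the following property. Let $0<t_0\le1$ and
\begin{equation}
\label{e:scales}
 \tfrac12\le t_{j+1}/t_j\le2^{-1/(p+1)}\quad(j\ge0),\qquad \sum_{j\ge0}2^{-j}t_j^{-p/2}\le S<\infty.
\end{equation}
Then there are points $\by^j$ and finite sets $Z_j$ in $[-2t_j,2t_j]^p$, signed measures $\nu_j$ and $\rho_j$, and a continuous function $\Lambda:\GG\to[0,\infty)$ such that:
\begin{itemize}
\item[(a)] The measures $\nu_j-2\delta_{\by^{j+1}}+\delta_{\by^j}$ and $\rho_j-\delta_{\by^j}$ are carried by $Z_j$. The measure $\nu_j$ is balanced in $p$ directions and $\rho_j$ in $p-1$ directions. Their total variations and the cardinality of $Z_j$ are bounded in terms of $p$.
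\item[(b)] We have $\Lambda(\by^j)=2^{-j}$, while $\Lambda$ vanishes for $|\by|\ge5t_0$ and on a neighbourhood of every point of $Z=\bigcup_jZ_j$. The lift of $\Lambda$ satisfies \eqref{e:rep}, with $\norm r_2$ bounded in terms of $p$, $t_0$, $S$ and the range of $\bm u$.
\item[(c)] Put $\bm\tau^j=\by^j-(\eta t_j/10)\bm e_3$. If $|\by-\bm\tau^j|\le t_0$ and the third coordinate of $\by-\bm\tau^j$ is its largest, then $|\by-\bm\tau^j|\le16\cdot2^jt_j\,\Lambda(\by)$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{1. Choice of coordinates.} Let $\eta_0\le1/10$ be a small positive constant, depending on $p$ and fixed in Step~6. For each $j\ge0$ we choose twelve numbers, said to be of \emph{level} $j$:
\begin{align*}
 a_{2j+1}&\in[1-\eta_0,1]\,t_j,& a_{2j+2}&\in[1,1+\eta_0]\,t_j,\\
 b_{2j+1}&\in[-1-\eta_0,-1]\,t_j,& b_{2j+2}&\in[-1,-1+\eta_0]\,t_j,\\
 s_j,\ z_{j,0}&\in[\tfrac12,\tfrac12+\eta_0]\,t_j,& z_{j,1},\dots,z_{j,6}&\in[0,\eta_0]\,t_j.
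\end{align*}
Consider their nontrivial integer combinations with absolute coefficients summing to at most six. We require each such combination to have absolute value at least $2\eta t_j$, where $j$ is the smallest level occurring in it.

This is possible for some $\eta=\eta(p)\le\eta_0$. Indeed, take finitely many levels and choose the numbers one at a time, in decreasing order of level. When a number of level $j$ is due, zero and the numbers already chosen can be covered by $O(\log(1/\eta))$ intervals of length $\eta t_j$. The forbidden values then have measure $O(\eta\log^5(1/\eta))\,t_j$, which is less than $\eta_0t_j$ for small $\eta$. A diagonal argument extends the choice to all levels. As $2t_{j+1}\ge t_j$, we obtain:
\begin{itemize}
\item[(D)] If a signed sum of at most six of the numbers is smaller than $\eta t_j$ in absolute value, then every number of level at most $j+1$ has total coefficient zero in it.
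\end{itemize}

\textit{2. The measures.} On $\RR^2$, define the signed rectangles
\[
 [ik|lm]_j=(\delta_{a_{2j+i}}-\delta_{a_{2j+k}})\otimes(\delta_{b_{2j+l}}-\delta_{b_{2j+m}}).
\]
Put $R_j=[12|12]_j$, so that $R_{j+1}=[34|34]_j$. Expanding both sides shows that
\begin{multline}
\label{e:double}
 R_j-2R_{j+1}=[13|14]_j-[14|24]_j+[34|12]_j\\
 -[24|14]_j+[23|24]_j+2\,[34|23]_j.
\end{multline}
Let $Q_{j,1},\dots,Q_{j,6}$ be the six terms on the right, coefficients included. With $D_j=(\delta_0-\delta_{s_j})^{\otimes(p-3)}$, a factor that is absent if $p=3$, define
\begin{align*}
 \nu_j&=\Bigl(\sum_{k=1}^6Q_{j,k}\otimes\delta_{z_{j,k}}+2R_{j+1}\otimes\delta_{z_{j+1,0}}-R_j\otimes\delta_{z_{j,0}}\Bigr)\otimes D_j,\\
 \rho_j&=R_j\otimes\delta_{z_{j,0}}\otimes D_j,\qquad \by^j=(a_{2j+1},b_{2j+1},z_{j,0},0,\dots,0).
\end{align*}
Put $Z_j=\operatorname{supp}\nu_j\setminus\{\by^j,\by^{j+1}\}$. Both measures are balanced in every direction except possibly the third, and $\nu_j$ is balanced in the third by \eqref{e:double}. This proves (a).

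Let $Y=\bigcup_j\operatorname{supp}\nu_j$. The points of $Y$ that share given values of $y_3,\dots,y_p$ are the four corners of one rectangle. For $i\in\{1,2,3\}$, let $\pi_i$ delete the $i$th coordinate, the others keeping their labels. It maps $\GG$ onto a $(p-2)$-dimensional quotient space $\GG_i$. Put $Y_i=\pi_i(Y)\subset\RR^{p-1}$.

The \emph{level} of a vector in $Y$ or $Y_i$ is the smallest level of its nonzero coordinates. If the level is $j$, then all nonzero coordinates have level $j$ or $j+1$, and those with label at least $4$ have level $j$. The norm of the vector lies between $\eta t_j$ and $2.2t_j$.

\textit{3. Weights.} There are functions $c_i:Y_i\to\RR$ and a constant $c_0$ such that $|c_i(\bo)|\le c_02^{-j}$ for $\bo$ of level $j$, and
\begin{equation}
\label{e:weights}
 \sum_{i=1}^3c_i(\pi_i\by)=\begin{cases}2^{-j}&\text{if }\by=\by^j,\\0&\text{if }\by\in Z.\end{cases}
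\end{equation}
To see this, give weight zero to every vector having a nonzero coordinate with label at least $4$. Next put $c_3(a_{2j+k},b_{2j+l},0,\dots,0)=2^{-j-1}W_{kl}$, where
\[
 W=\begin{pmatrix}2&0&0&0\\0&0&0&-1\\2&1&1&0\\1&0&0&0\end{pmatrix}.
\]
This is consistent for consecutive $j$, as the upper left $2\times2$ block of $W$ is twice the lower right one. At the heights $y_3=z_{j,0}$ take $c_1=c_2=0$. On each of the six rectangles on the right of \eqref{e:double}, the alternating sum of $W$ is zero, so there $c_3$ is a function of $y_1$ plus a function of $y_2$. Each of these rectangles has a height of its own, and we choose $c_1$ and $c_2$ at that height so as to cancel $c_3$.

\textit{4. The function $\Lambda$.} For $\bo\in Y_i$ of level $j$, let $U_{\bo}\subset\GG_i$ be the open ball around $\bo$ of radius $\eta t_j/10$. On this ball, $0.9\eta t_j\le|\bx|\le3t_j$.

For fixed $i$, these balls are disjoint. Suppose $U_{\bo}$ meets $U_{\bo'}$, with $\bo$ of level $j$ and $\bo'$ of level at least $j$, and let $\{i,k,l\}=\{1,2,3\}$. Applying (D) to $(\omega_k-\omega_l)-(\omega'_k-\omega'_l)$ gives $\omega_k=\omega_k'$ and $\omega_l=\omega_l'$. So $\bo'$ has level at most $j+1$, and (D) shows that the remaining coordinates agree too.

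Let $\varphi:\GG_i\to[0,1]$ be smooth, equal to one for $|\bx|\le1/2$ and to zero for $|\bx|\ge1$. For $\bo$ of level $j$ put $\varphi_{\bo}(\bx)=\varphi(10(\bx-\bo)/(\eta t_j))$. With $c_*=2c_0+1$, define
\[
 \Phi(\bx)=\sum_{j\ge0}2^{-j}\Bigl\{1-\varphi\Bigl(\frac{8\bx}{\eta t_j}\Bigr)\Bigr\},\qquad
 f_i=c_*\Phi-\sum_{\bo\in Y_i}\{c_*\Phi-c_i(\bo)\}\,\varphi_{\bo}.
\]
Note that $\Phi(\bx)\ge2^{-j}$ if $|\bx|\ge\eta t_j/8$. Thus $f_i=c_*\Phi\ge0$ outside the balls, and $f_i\ge c_i(\bo)$ on $U_{\bo}$, with equality near $\bo$. Let $\chi:\GG\to[0,1]$ be smooth, equal to one for $|\by|\le4t_0$ and to zero for $|\by|\ge5t_0$. Put
\[
 F(\by)=\sum_{i=1}^3f_i(\pi_i\by),\qquad\Lambda=\chi F.
\]
The first sentence of (b) follows from \eqref{e:weights}.

Write $f_i=\sum_jf_{ij}$, where $f_{ij}$ consists of the $j$th term of the leading series $c_*\Phi$ and of the terms indexed by the $\bo$ of level $j$. On a ball of level $j$, the terms of $\Phi$ with index below $j-O(1)$ vanish and those with index above $j$ are constant. Hence the derivatives of $f_{ij}$ of order $k\ge0$ are $O(2^{-j}t_j^{-k})$, and for $k\ge1$ they vanish outside $\{|\bx|\le3t_j\}$.

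Since $f_{ij}\circ\pi_i$ does not depend on $y_i$, at most $p-1$ of the derivatives in $\mathcal D$ can fall on it. Therefore
\[
 \norm{\mathcal D(\chi\cdot f_{ij}\circ\pi_i)}_{L^2(\GG)}\lesssim2^{-j}+2^{-j}t_j^{-(p-1)}t_j^{(p-2)/2}\lesssim2^{-j}t_j^{-p/2}.
\]
The series for $\Lambda$ converges uniformly. Applying Lemma~\ref{l:T}(b) to each term and summing by means of \eqref{e:scales} completes the proof of (b).

\textit{5. Nonnegativity of $F$.} Fix $\by$. Call $i\in\{1,2,3\}$ \emph{active} if $\pi_i\by\in U_{\bo^i}$ for some $\bo^i\in Y_i$. If there are active indices, let $j$ be the smallest level of the corresponding $\bo^i$. We shall use that $|\by|\le|\pi_k\by|+|\pi_l\by|$ for $k\ne l$.

\emph{Case I: all three indices are active.} We claim that there is $\by^\circ\in Y$ of level $j$ with $\pi_i\by^\circ=\bo^i$ for $i=1,2,3$. It then follows that
\begin{equation}
\label{e:caseI}
 |\by-\by^\circ|<\eta t_j/5,\qquad F(\by)\ge\sum_ic_i(\pi_i\by^\circ)\ge0.
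\end{equation}
To prove the claim, say $\bo^1$ has level $j$, the other cases being treated alike. As $(y_2-y_3)+(y_3-y_1)+(y_1-y_2)=0$,
\[
 |(\omega^1_2-\omega^1_3)+(\omega^2_3-\omega^2_1)+(\omega^3_1-\omega^3_2)|<0.3\eta t_j.
\]
By (D), $\omega_2^1=\omega_2^3$ and $\omega^1_3=\omega^2_3$, so $\bo^2$ and $\bo^3$ have level at most $j+1$. Since $0.3t_j<t_{j+1}$, property (D) at $j+1$ yields $\omega^3_1=\omega^2_1$. For $k\ge4$, both $\omega^2_k$ and $\omega^3_k$ are within $0.2\eta t_j$ of $\omega^1_k$, and hence equal to it by (D). So the $\bo^i$ are the projections of a single point $\by^\circ$. Its first two coordinates are coordinates of the rectangle determined by $y_3^\circ,\dots,y_p^\circ$, whence $\by^\circ\in Y$.

\emph{Case II: some index is inactive.} We claim that there is an inactive $l$ with $|\pi_l\by|\ge\eta|\by|/8$ and, if $j$ is defined, with $|\pi_l\by|\ge\eta t_j/8$.

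If at least two indices are inactive, one of them satisfies $|\pi_l\by|\ge|\by|/2$, and $|\by|\ge0.9\eta t_j$ if $j$ is defined. Otherwise, let $i$ and $k$ be active, with $\bo^i$ of level $j$, and let $l$ be the third index. Then $y_k-y_i$ is within $0.2\eta t_j$ of $\omega^i_k-\omega^i_l-\omega^k_i+\omega^k_l$, a sum from which $\omega^i_k$ cannot cancel. By (D), $|\pi_l\by|\ge0.8\eta t_j$, while $|\by|\le6t_j$. The claim follows.

The active indices contribute at least $-2c_02^{-j}\ge-2c_0\Phi(\pi_l\by)$ to $F(\by)$. Hence $F(\by)\ge\Phi(\pi_l\by)\ge0$, and
\begin{equation}
\label{e:caseII}
 F(\by)\ge2^{-m}\qquad\text{whenever } t_m\le|\by|.
\end{equation}

\textit{6. Proof of (c).} Let $\by$ satisfy the hypotheses of (c) for the index $J$. Then
\begin{equation}
\label{e:cone}
 y_3-y_k\ge y^J_3-y^J_k-\eta t_J/10,\qquad k\ne3.
\end{equation}
Taking $k=2$ gives $|\by|\ge t_J$. Since $|\bm\tau^J|\le3t_J$, we get $|\by|\le4t_0$ and $|\by-\bm\tau^J|\le4|\by|$. It thus suffices to show that $|\by|\le4\cdot2^Jt_JF(\by)$.

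In Case~II, let $m\le J$ be the smallest index with $t_m\le|\by|$. Then $|\by|\le4t_m\le4\cdot2^{J-m}t_J$, and \eqref{e:caseII} applies.

In Case~I, we show that $\by^\circ=\by^J$. This suffices, because \eqref{e:caseI} then gives $F(\by)\ge2^{-J}$ and $|\by|\le3t_J$. Up to errors of size $O(\eta_0)(t_j+t_J)$, inequalities \eqref{e:caseI} and \eqref{e:cone} say that
\[
 y_3^\circ-y_1^\circ\ge-t_J/2,\qquad y_3^\circ-y_2^\circ\ge3t_J/2.
\]
Suppose $y_3^\circ=z_{j,k}$ with $k\ge1$. Up to the same errors, $y_3^\circ=0$, $y_1^\circ\ge t_j/2$ and $y_2^\circ\ge-t_j$, so that $3t_J/2\le t_j\le t_J$. This is impossible for small $\eta_0$.

Hence $y_3^\circ=z_{m,0}$ with $m\in\{j,j+1\}$. Up to the same errors, $(y_1^\circ,y_2^\circ,y_3^\circ)=(t_m,-t_m,t_m/2)$, and therefore $t_m=t_J$. By \eqref{e:scales}, this forces $m=J$ if $\eta_0$ is small enough in terms of $p$. Now $y_3^\circ=y_3^J$, and $y_k^\circ\ge y^J_k$ for all $k$ by the ordering in Step~1. On the other hand, \eqref{e:caseI} and \eqref{e:cone} give $y_k^\circ\le y_k^J+\eta t_J/2$. By (D), $\by^\circ=\by^J$. \qed
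\end{proof}

For $J\ge1$, put $\sigma_J=\delta_{\by^0}+\sum_{j<J}2^j\nu_j$. By Lemma~\ref{l:chain}(a) the sum telescopes:
\begin{equation}
\label{e:sigma}
 \sigma_J-2^J\delta_{\by^J}\ \text{ is carried by }Z_0\cup\dots\cup Z_{J-1},\qquad\norm{\sigma_J}\lesssim2^J.
\end{equation}
Furthermore, Lemma~\ref{l:T}(a) gives
\begin{equation}
\label{e:norms}
 \norm{T\nu_j}_2\lesssim t_j^{(p+1)/2},\qquad\norm{T\rho_j}_q\lesssim t_j^{1+(p-2)/q}\quad(1\le q\le2).
\end{equation}
We can now prove the theorem.

\medskip\noindent\textit{1. Reduction to \eqref{e:prob}.} A difference $f$ of two members of $\Ac$ is bounded and Lipschitz, with fixed constants. So $|f|\ge\norm f_\infty/2$ on a set of measure $\gtrsim\norm f_\infty^{p-1}$, and $\norm f_q\gtrsim\norm f_\infty^{1+(p-1)/q}$. Hence \eqref{e:prob} implies all the lower bounds. The case $q=2$ gives $\norm f_\infty\lesssim\norm f_2^{2/(p+1)}$, and thus
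\[
 \norm f_q\le\norm f_2^{2/q}\norm f_\infty^{1-2/q}\lesssim\norm f_2^{2\{1+(p-1)/q\}/(p+1)}.
\]
The last exponent is at most one for $q\ge2$. The upper bounds follow from \eqref{e:stable}, Proposition~\ref{p:init}(i) and Jensen's inequality.

\medskip\noindent\textit{2. Choice of $A_n$.} There is $A_0\in\mathcal O\cap\Ac(2\kappa)$, for some $\kappa>0$, whose spectral measure $H_0$ has finite support not containing the point proportional to $(1/w_1,\dots,1/w_p)$. To obtain it, approximate on a grid, split an atom at that point into two nearby ones with the same mean, and mix with the independence model. Fix $t_0\le1$ such that $H_0$ has no mass at interior points $\bv$ with $|\log\bv+\log\bw|\le10t_0$.

For integers $1\le N\le J$, define $t_j$ by
\[
 t_j^{(p+1)/2}=t_0^{(p+1)/2}\,2^{-j-d_j/(2p)},\qquad d_j=\min(j,|J+N-j|).
\]
Since $|d_{j+1}-d_j|\le1$, the ratios satisfy \eqref{e:scales}. Since $d_j\le j$, we have $2^{-j}t_j^{-p/2}\lesssim2^{-j/(2p+2)}$, so $S$ can be taken independent of $N$ and $J$. Apply Lemma~\ref{l:chain} and use the shift $\bm u=-\log\bw-\bm\tau^J$. Then
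\begin{equation}
\label{e:shift}
 w_kv_k(\by)=\exp(y_k-\tau_k^J),
\end{equation}
and the lift $\lambda$ of $\Lambda$ vanishes on the support of $H_0$. By \eqref{e:norms}, uniformly in $N$ and $J$,
\[
 \norm{T\sigma_J}_2\lesssim1,\qquad\norm{T\sigma_J-T\sigma_N}_2\lesssim\sum_{N\le j<J}2^{-d_j/(2p)}\lesssim2^{-N/(2p)}.
\]

Let $\gamma>0$ be a constant to be fixed in Step~4. Fix $N$ so that $\norm{T\sigma_J-T\sigma_N}_2\le\gamma$ for all $J\ge N$. Put $K=\max(1,4K_0)/\gamma$ and $\eps=Kn^{-1/2}$. For a small constant $\alpha>0$, choose $J=J_n$ with $\alpha/2<2^J\eps\le\alpha$. For large $n$ we have $d_J=N$, so that $t_J\asymp n^{-1/(p+1)}$. Using the positive and negative parts of $\sigma_J$, define
\[
 A_n=A_0+\eps T\sigma_J^+,\qquad B_n=A_0+\eps T\sigma_J^-.
\]
As $\eps\norm{\sigma_J}\lesssim\alpha$, both functions lie in $\mathcal O\cap\Ac(\kappa)$ if $\alpha$ is small. Let $H_n,\tilde H_n$ be the spectral measures and $\ell_n,\tilde\ell_n$ the tail dependence functions of $A_n,\At$.

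\medskip\noindent\textit{3. The sampling error.} The functions $T\sigma_N$ are bounded and Lipschitz uniformly in $n$, so they lie in a compact subset of $L^2(\Delta)$. By Proposition~\ref{p:init}(ii), the event $\norm{\An-A_n+\eps T\sigma_N}_2\le\gamma\eps$ has probability bounded away from zero under $A_n$. We argue on this event. There $\norm{\An-B_n}_2\le2\gamma\eps$, so by \eqref{e:stable},
\begin{equation}
\label{e:close}
 \norm{\At-B_n}_2\le3M\gamma\eps,\qquad\norm{\At-A_n}_2\lesssim\eps.
\end{equation}
The measure $\sigma_J^-$ is carried by $Z$, so $\inpr r{B_n}=0$ by \eqref{e:Hprime}. Consequently,
\begin{equation}
\label{e:small}
 \int\lambda\,\diff\tilde H_n=\inpr r{\At-B_n}\le3M\gamma\eps\norm r_2.
\end{equation}

\medskip\noindent\textit{4. The error at $\bw$.} Let $\bm\theta\in[t_0/4,t_0/2]^p$. Put $(x_3^-,x_3^+)=(w_3e^{-\theta_3},w_3)$, and $(x_k^-,x_k^+)=(w_k,w_ke^{\theta_k})$ for $k\ne3$. Consider
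\[
 \Gamma(\bv)=\Bigl(\min_kx_k^+v_k-\max_kx_k^-v_k\Bigr)_+=\int_0^\infty\prod_k\bm1(x_k^-v_k\le s<x_k^+v_k)\,\diff s.
\]
Since $\max_k(x_kv_k)=\int_0^\infty\{1-\prod_k\bm1(x_kv_k\le s)\}\,\diff s$, the integral $\int\Gamma\,\diff H$ is an alternating sum of the values of $\ell$ at the $2^p$ corners of $\prod_k[x_k^-,x_k^+]$. One of these corners is $\bw$.

The function $\Gamma$ vanishes on the boundary of $\Delta$. If $\Gamma(\bv(\by))>0$, then by \eqref{e:shift} the hypotheses of Lemma~\ref{l:chain}(c) hold for the index $J$, and $\Gamma(\bv(\by))\lesssim e^{\bar y}|\by-\bm\tau^J|$. Thus $\Gamma\lesssim2^Jt_J\lambda$ everywhere. By \eqref{e:small},
\[
 \int\Gamma\,\diff\tilde H_n\le K_1\gamma\,2^J\eps t_J,
\]
with $K_1$ not depending on $\gamma$, $N$, $\alpha$ or $n$. On the other hand, by \eqref{e:sigma} and \eqref{e:shift},
\[
 \int\Gamma\,\diff H_n\ge2^J\eps\,\Gamma(\bv(\by^J))=2^J\eps\,(e^{\eta t_J/10}-1)\ge2^J\eps\,\eta t_J/10.
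\]
Take $\gamma=\eta/(20K_1)$. Then for every $\bm\theta$, summing over the corners $\bx$,
\begin{equation}
\label{e:corners}
 \sum_{\bx}|\tilde\ell_n(\bx)-\ell_n(\bx)|\ge\alpha\eta t_J/40.
\end{equation}

It remains to discard the corners other than $\bw$. Put $f=\At-A_n$, and let $I$ be a line segment in a fixed compact subset of the interior of $\Delta$. For $\bx\in I$, we have $|f|\ge|f(\bx)|/2$ on a $(p-2)$-dimensional disc orthogonal to $I$, with centre $\bx$ and radius $\gtrsim|f(\bx)|$. Hence $\int_I|f|^p\lesssim\norm f_2^2$, and $\int_I|f|\lesssim n^{-1/p}$ by \eqref{e:close}.

Each corner other than $\bw$ depends on some $\theta_k$. As that $\theta_k$ varies, the radial projection of the corner onto $\Delta$ runs through such a segment, at a speed bounded away from zero. Averaging \eqref{e:corners} over $\bm\theta$ therefore gives
\[
 |\At(\bw)-A_n(\bw)|\ge\alpha\eta t_J/40-O(n^{-1/p})\gtrsim n^{-1/(p+1)},
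\]
which proves \eqref{e:prob}.

\subsection{Proof of Theorem~\ref{t:fixed}}

Apply Lemma~\ref{l:chain} with $\bm u=\bm0$ and $t_j^{p/2}=2^{-j}(1+j/10)^2$, a sequence that satisfies \eqref{e:scales}. By \eqref{e:norms}, $K_2=\sup_J\norm{T\sigma_J}_2$ is finite. By \eqref{e:sigma},
\[
 \inpr r{T\sigma_J}=2^J\lambda(\bv(\by^J))\to1,\qquad J\to\infty.
\]
Let $\mu\ge0$ have bounded support, with $Z\subset\operatorname{supp}\mu\subset\{\Lambda=0\}$ and $\int e^{y_k}\mu(\diff\by)\le1/2$ for all $k$. Put $A=1+T\mu\in\Ac(1/2)$. Then $\inpr rB\ge0=\inpr rA$ for all $B\in\Ac$, so that $\Pi(A-\eps r)=A$ for every $\eps>0$.

Take $\gamma=1/(8K_2)$ and $\eps=(4K_0/\gamma)n^{-1/2}$. By the two parts of Proposition~\ref{p:init}, there are constants $K_3$ and $c>0$ such that, for large $n$, the event
\[
 \norm{\An-A+\eps r}_2\le\gamma\eps,\qquad\norm{\An-A}_\infty\le K_3\eps
\]
has probability at least $c$. All estimates below hold uniformly on this event.

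As $\Pi$ is a contraction, $\norm{\Apr-A}_2\le\gamma\eps$. The residual $\hat r=(\Apr-\An)/\eps$ thus satisfies $\norm{\hat r-r}_2\le2\gamma$, and $\inpr{\hat r}{T\sigma_J}\ge2/3$ for all large $J$. The projection is characterized by $\inpr{\hat r}{B-\Apr}\ge0$ for $B\in\Ac$, whence $\inpr{\hat r}{B-A}\ge-\gamma\eps\norm{\hat r}_2$. For every Borel set $V$, both functions $A\pm T(\mu|_V)$ belong to $\Ac$. Therefore
\begin{equation}
\label{e:VI}
 |\inpr{\hat r}{T(\mu|_V)}|\lesssim\eps.
\end{equation}

The measure $\sigma_J-2^J\rho_J$ is carried by the finite set $Z_0\cup\dots\cup Z_J$ and has total variation $O(2^J)$. Suppose that $J$ is large and that
\begin{equation}
\label{e:rest}
 |\inpr{\hat r}{T(\sigma_J-2^J\rho_J)}|\le1/4.
\end{equation}
Then $2^J\inpr{\hat r}{T\rho_J}\ge1/4$. For $q>2$, H\"older's inequality and \eqref{e:norms} give $\norm{\hat r}_q\gtrsim2^{-J}t_J^{-1-(p-2)(1-1/q)}$, and so
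\begin{equation}
\label{e:blow}
 \eps^{-1}\norm{\Apr-A}_q+K_3\ge\norm{\hat r}_q\gtrsim J^{-2}\,t_J^{-(p-2)(1/2-1/q)}.
\end{equation}
The right-hand side tends to infinity with $J$.

(i) By Lemma~\ref{l:chain}(b), $\Lambda$ vanishes on a bounded open subset of $\RR^p$ containing $Z$. Let $\mu$ have a smooth density that is positive exactly on this set, scaled to have sufficiently small mass. Near any $\bx\ne\bm0$, the coordinates in which $\bx$ vanishes can be dropped from $\max_k(x_ke^{y_k})$ on the support of $\mu$. In the logarithms of the other coordinates, the integral of this maximum is a convolution with a smooth function. So $\ell$ is infinitely differentiable.

The map $\by\mapsto\inpr{\hat r}{T\delta_{\by}}$ is Lipschitz on bounded sets, uniformly in $n$. Applying \eqref{e:VI} to small balls shows that it tends to zero at every point of $Z$. Hence for each fixed $J$, inequality \eqref{e:rest} holds for all large $n$, and \eqref{e:blow} proves the assertion.

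For the grid estimator, the characterization of the projection gives
\[
 \norm{\Aprm-\Apr}_2^2\le\norm{\Aprm-\An}_2^2-\norm{\Apr-\An}_2^2\le\beta_m(2\eps\norm{\hat r}_2+\beta_m).
\]
This is $o(\eps^2)$ by Lemma~\ref{l:grid}. The residual changes by $o(1)$ in $L^2$, and the same argument applies.

(ii) Let $\mu$ be a small multiple of $\sum_j(1+j)^{-2}\sum_{\by\in Z_j}\delta_{\by}$. By \eqref{e:VI} applied to singletons, the left-hand side of \eqref{e:rest} is $O(2^JJ^2\eps)$. So \eqref{e:rest} holds for some $J=J_n$ with $2^JJ^2\asymp n^{1/2}$. For this choice, $\eps\asymp t_J^{p/2}J^{-4}$, and \eqref{e:blow} with $q=\infty$ yields
\[
 \norm{\Apr-A}_\infty\gtrsim t_JJ^{-6}\gtrsim n^{-1/p}(\log n)^{-6}.
\]

\subsection{Proof of Theorem~\ref{t:repair}}

Write $d=d(f,\Kc)$. If $d=0$, the solution of \eqref{e:step} is $\phi=0$. If $d>0$, take $B\in\Kc$ with $\norm{B-f}_\infty<1.2d$. The function $\frac23(B-f)$ satisfies both constraints strictly, and by density so does some element of $\HH$. The feasible set is therefore nonempty, closed and convex in $\HH$, and the strictly feasible points are dense in it. In particular, \eqref{e:step} has a unique solution.

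The distance to $\Kc$ is at least halved at each step. Hence the iterates converge to a point of $\Kc$, and
\begin{equation}
\label{e:tail}
 \norm{\mathsf R_\Kc f-\mathsf S_\Kc^kf}_\infty\le2^{1-k}d(f,\Kc),\qquad k\ge0.
\end{equation}
The case $k=0$ and Proposition~\ref{p:init}(i) give (i).

Next let $\Kc_n\subset\Kc$ be closed convex sets with $d(\cdot,\Kc_n)\to d(\cdot,\Kc)$ pointwise, and let $f_n\to f$ uniformly. We claim that $\mathsf S_{\Kc_n}f_n\to\mathsf S_\Kc f$. Let $\phi_n$ and $\phi$ be the corresponding solutions of \eqref{e:step}. We have $d(f_n,\Kc_n)\to d$, so the claim is clear if $d=0$.

If $d>0$, each strictly feasible point of the limiting problem is eventually feasible, whence $\limsup\norm{\phi_n}_\HH\le\norm\phi_\HH$. Continuous convex functions on $\HH$ are weakly lower semicontinuous, and $d(\cdot,\Kc)\le d(\cdot,\Kc_n)$. So every weak cluster point of $(\phi_n)$ is feasible for the limiting problem, and it equals $\phi$ by minimality. It follows that $\phi_n\to\phi$ in $\HH$, and thus uniformly.

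Iterating the claim and using \eqref{e:tail}, we obtain $\mathsf R_{\Kc_n}f_n\to\mathsf R_\Kc f$. The choice $\Kc_n=\Kc$ proves continuity.

The sets $\Kc_n=n^{1/2}(\Ac-A)$ increase and their union is dense in $\mathcal T_A$. The construction commutes with translations and dilations, so that
\[
 n^{1/2}(\check A_n-A)=\mathsf R_{\Kc_n}\{n^{1/2}(\An-A)\}.
\]
Part (ii) follows from the extended continuous mapping theorem \citep[Theorem~1.11.1]{VW96}.

By the same theorem, $n^{1/2}d(\An,\Ac)\rightsquigarrow d(\zeta,\mathcal T_A)$. In view of \eqref{e:tail}, part (iii) follows if $\mathcal T_A$ contains every continuous function vanishing at the vertices. By the Hahn--Banach theorem, it suffices to show that a finite signed measure $\vartheta$ with $\int(B-A)\,\diff\vartheta\ge0$ for all $B\in\Ac$ is carried by the vertices.

Put $\lambda(\bv)=\int\max_k(v_kw_k)\,\vartheta(\diff\bw)$. If $\psi$ is bounded and $\int\psi v_k\,\diff H=0$ for all $k$, then $(1\pm t\psi)H$ are spectral measures for small $t$, so $\int\psi\lambda\,\diff H=0$. Take for $\psi$ the residual of $\lambda$ after projection in $L^2(H)$ onto the linear functions. This shows that $\lambda$ is linear $H$-almost everywhere, and hence on all of $\Delta$. After subtracting suitable masses at the vertices from $\vartheta$, we may assume $\lambda=0$. Since a finite measure on $\Delta$ is determined by its transform \eqref{e:ell}, we conclude that $\vartheta^+=\vartheta^-$, as required.

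\end{document}
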